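# Algorithms for Minimum-Norm Fixed Points in Uniformly Convex and Smooth Banach Spaces: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a Hilbert space, Halpern's iteration finds the minimum-norm fixed point of a nonexpansive mapping. We determine when this point can be found from values of the mapping in a real uniformly convex and smooth Banach space $E$. A deterministic method that converges to it for every nonexpansive self-mapping of $E$ with a fixed point exists if and only if each separable subspace of $E$ lies in the separable range of a bicontractive projection. In that case all evaluation points can be made to converge strongly. The condition holds whenever $E$ is separable, and it fails in $L_p([0,1]^\kappa)$ for $p\ne2$ and uncountable $\kappa$. We also determine which anchors a method must use. In dimension at least three and outside Hilbert spaces, methods built from the origin with the duality mapping cannot always select the unique minimizer of any fixed function. Finally, we give an explicit two-step iteration for finite families of σ-asymptotically quasi-nonexpansive nonself-mappings on a separable nonexpansive retract. It requires uniform continuity, demiclosedness, and known bounds for the asymptotic constants and the solution.

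**Keywords**—Minimum-norm fixed point, nonexpansive mapping, σ-asymptotically quasi-nonexpansive nonself-mapping, Birkhoff–James orthogonality, bicontractive projection, strong convergence.

## I. Introduction

Throughout, $E\ne\{0\}$ is a real uniformly convex Banach space and $C\subset E$ is nonempty, closed and convex. The fixed point set of a mapping $T$ is written $F(T)$. If $T:C\to E$ is nonexpansive and has a fixed point, then $F(T)$ is closed and convex, so it has exactly one element of minimum norm. Our subject is the computation of this element.

For mappings $T_1,\dots,T_N:C\to E$, we always assume that $P$ is a nonexpansive retraction of $E$ onto $C$, or else that all $T_i$ map $C$ into $C$ and $P$ is the identity. Put $\mathcal F=\bigcap_iF(T_i)$ and $U_{n,i}=T_i(PT_i)^{n-1}$. Following Chidume et al. [2] and Pathak et al. [3], we call the $T_i$ *σ-asymptotically quasi-nonexpansive* if

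$$\|U_{n,i}x-z\|\le(1+k_n)\|x-z\|+c_n\qquad(x\in C,\ z\in F(T_i),\ n\ge1),\tag{1}$$

where $k_n,c_n\ge0$, $k_n\to0$ and $\sum c_n<\infty$.

In Hilbert spaces the problem is well understood. Halpern's iteration anchored at $0$ solves it [4], [5]. There are versions for asymptotic classes [3], [6] and for other convex objectives [7].

In a uniformly smooth Banach space, the same iteration converges to the image of $0$ under the sunny nonexpansive retraction onto $F(T)$ [8], [9]. This need not be the point of minimum norm. Matsushita and Takahashi [10] do reach the nearest fixed point in uniformly convex and smooth spaces (see also [11]). However, each of their steps uses the closed convex hull of a sublevel set of $\|z-Tz\|$, and so depends on $T$ throughout $C$. Neumann [12] formulates the nearest fixed point as a computational problem in uniformly convex spaces; his main classification results concern Hilbert space.

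Sombat et al. [1] proposed the explicit scheme

$$y_n=\Pi_C[(1-\alpha_n)x_n],\qquad x_{n+1}=J^{-1}\Big(\beta_{n,0}Jx_n+\sum_{i=1}^N\beta_{n,i}JT_i(\Pi_CT_i)^{n-1}y_n\Big),\tag{2}$$

where $J$ is the normalized duality mapping and $\Pi_C$ is the generalized projection. Their main theorem concerns mappings defined through the functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Their Corollaries 2–5 assert convergence to the minimum-norm fixed point for nonexpansive and asymptotically nonexpansive mappings. Section V shows that these corollaries fail. This raises the question whether *any* method that only evaluates $T$ can do the job.

A *method* on $E$ is a deterministic rule that produces, for $T:E\to E$, evaluation points $z_1,z_2,\dots$ and outputs $x_1,x_2,\dots$. Both $z_n$ and $x_n$ may depend on $T$ only through $Tz_1,\dots,Tz_{n-1}$. No continuity or computability is required of the rule. For a closed subspace $Y\subset E$, the method is *$Y$-anchored* if

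$$z_n\in Y+\operatorname{span}\{Tz_1,\dots,Tz_{n-1}\}\qquad(n\ge1).$$

Every method is $E$-anchored. The iterations of Mann, Ishikawa and Halpern, with arbitrary adaptive coefficients, are $Y$-anchored when their starting points and anchors lie in $Y$.

Our main result, Theorem 3, characterizes the pairs $(E,Y)$ with $E$ smooth for which a $Y$-anchored method finds the minimum-norm fixed point. Its constructive half is a local search, given in Theorem 2. Theorem 4 shows that (2) cannot be repaired by recombining its ingredients.

For the class (1) we use a two-step scheme with a moving anchor $u_n$. Put

$$W_n=\frac1{2N+1}\Big(I+\sum_{i=1}^N(U_{n,i}+U_{n+1,i})\Big).$$

Given an objective $f$ and $x_1,y_1\in C$, let

$$\begin{cases}y_{n+1}=P\big(\alpha_nu_n+(1-\alpha_n)W_ny_n\big),\\ x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n,\end{cases}\qquad
\lambda_n=\begin{cases}1,&\rho_n\le\theta_n,\ f(y_n)\le f(x_n),\\ \gamma_n,&\rho_n\le\theta_n,\ f(y_n)>f(x_n),\\0,&\rho_n>\theta_n.\end{cases}\tag{3}$$

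Here $\rho_n$ is the largest of the numbers $\|U_{l,i}y_n-y_n\|$ with $l\in\{n,n+1\}$ and $i\le N$.

Searching a dense set of directions is an idea from derivative-free optimization [13], [14]. Our necessity proofs use the resisting oracle principle of [15]. Theorem 4 is in the spirit of a theorem of Baillon, Combettes and Cominetti [16] on periodic projections. All our results concern convergence, and we claim no rate.

## II. Some Lemmas

The modulus of convexity

$$\delta(t)=\inf\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\}$$

is nondecreasing, and it is positive on $(0,2]$.

**Lemma 1.** *Let $M\ge2$, $R>0$ and $\|w_j-z\|\le s\le R$ for $1\le j\le M$. With $\rho=\max_j\|w_j-w_1\|$,*

$$\Big\|\frac1M\sum_jw_j-z\Big\|\le s-\frac\rho M\,\delta(\rho/R).$$

*Proof.* Suppose $\rho=\|w_j-w_1\|>0$. Then $\|w_1+w_j-2z\|\le2s-2s\,\delta(\rho/R)$ and $2s\ge\rho$. Bound each remaining term by $s$. ∎

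**Lemma 2.** *Let $0<\eta\le1$ and $\tau(R,\eta)=\frac13\eta\,\delta\big(\eta/(R+1)\big)$. Suppose $\|a-b\|\le R$, $w\in[a,b]$, and*

$$\|w'-a\|\le\|w-a\|+\tau(R,\eta),\qquad\|w'-b\|\le\|w-b\|+\tau(R,\eta).$$

*Then $\|w'-w\|\le\eta$.*

*Proof.* Otherwise, apply Lemma 1 to $w,w'$ with $z=a$ and with $z=b$, and add. This gives $\|a-b\|\le\|a-b\|+2\tau-3\tau$, a contradiction. ∎

**Lemma 3.** [17] *If $S:C\to E$ is nonexpansive, then $I-S$ is demiclosed at $0$: if $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 4.** *Let $\hat x$ be the minimum-norm point of a nonempty closed convex set $F$. If $\limsup\|x_n\|\le\|\hat x\|$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $x_n\to\hat x$.*

*Proof.* Each weak cluster point has norm at most $\|\hat x\|$, so it equals $\hat x$. Hence $x_n\rightharpoonup\hat x$ and $\|x_n\|\to\|\hat x\|$. Uniform convexity gives strong convergence. ∎

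**Lemma 5.** *Let $T_1,\dots,T_N:C\to E$ be nonexpansive with $\mathcal F\ne\emptyset$, and put*

$$S=P\circ\frac1{N+1}(I+T_1+\dots+T_N).\tag{4}$$

*Then $S:C\to C$ is nonexpansive, $F(S)=\mathcal F$, and $\|S^nx-S^{n+1}x\|\to0$ uniformly on bounded subsets of $C$.*

*Proof.* Nonexpansiveness and $\mathcal F\subset F(S)$ are clear. Let $z\in\mathcal F$ and $\|x-z\|\le R$. Put $\rho(x)=\max_i\|T_ix-x\|$ and $g(t)=t\,\delta(t/R)/(N+1)$. By Lemma 1,

$$\|Sx-z\|\le\|x-z\|-g(\rho(x)).$$

Thus $Sx=x$ forces $\rho(x)=0$. Moreover, $\|x-Sx\|\le\rho(x)$, and $\|S^kx-S^{k+1}x\|$ is nonincreasing in $k$. Summing along the orbit gives $n\,g(\|S^nx-S^{n+1}x\|)\le R$. ∎

Write $v\perp q$ if $\|v+tq\|\ge\|v\|$ for all real $t$ (Birkhoff–James orthogonality). Write $v\perp D$ if $v\perp q$ for every $q\in D$. When $E$ is smooth, $J:E\to E^*$ is bijective, strictly monotone and norm-to-weak continuous. It satisfies $J(tx)=tJx$, and

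$$v\perp q\iff\langle q,Jv\rangle=0.$$

**Lemma 6.** [18] *Let $\dim E\ge3$. Each of the following holds if and only if $E$ is a Hilbert space:*

(1) *$v\perp q$ always implies $q\perp v$;*

(2) *$v\perp q$ and $w\perp q$ always imply $v+w\perp q$.*

**Lemma 7.** *Let $E$ be smooth, $\|v\|=1$ and $v\perp q$. Then*

$$T_{q,v}x=q+\langle x,Jv\rangle v$$

*is nonexpansive, $F(T_{q,v})=q+\mathbb Rv$, and $T_{q,v}x=q$ whenever $v\perp x$.*

*Proof.* Use $\|Jv\|=1$ and $\langle q+tv,Jv\rangle=t$. ∎

We denote by $\mathcal A$ the class consisting of the constant mappings and the mappings $T_{q,v}$.

## III. Strong Convergence Theorems

We begin with the parameters of (3). Put $e_n=\max\{k_n,k_{n+1},c_n,c_{n+1}\}$, and choose $\alpha_n,\theta_n\in(0,1)$ with

$$\theta_n\to0,\qquad\sum\alpha_n=\infty,\qquad\frac{e_n}{\alpha_n}\to0,\qquad\frac{\alpha_n}{\theta_n\,\delta(\theta_n^2)}\to0.\tag{5}$$

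Such a choice always exists: take $\alpha_n=\sqrt{e_n}+1/n$ for large $n$, and let $\theta_n$ tend to zero slowly enough.

Let $\{w_j\}$ be a dense sequence in $\{x\in C:\|x\|\le r\}$. Divide the positive integers into consecutive finite intervals, called *rounds*. Round $m$ consists of $m$ consecutive *blocks*, on each of which the sum of the $\alpha_n$ is at least $m$. Let $A_m$ be the sum of the $\alpha_n$ over round $m$. For $n$ in block $j$ of round $m$, put

$$u_n=w_j,\qquad\gamma_n=\frac{\alpha_n}{mA_m}.\tag{6}$$

**Theorem 1.** *Let $C$ be separable. Let $T_1,\dots,T_N:C\to E$ satisfy (1) and be uniformly continuous on bounded sets, with each $I-T_i$ demiclosed at $0$. Let $f:E\to\mathbb R$ be convex and bounded on bounded sets. Suppose that $f$ attains its minimum over $\mathcal F$ at a point $\hat x$ with $\|\hat x\|\le r$.*

*Then the sequence $\{x_n\}$ given by (3), (5) and (6) is bounded, $f(x_n)\to f(\hat x)$, and every weak cluster point minimizes $f$ over $\mathcal F$. For $f=\|\cdot\|$, it converges strongly to the minimum-norm point of $\mathcal F$.*

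Asymptotically nonexpansive nonself-mappings are Lipschitz, satisfy (1) with $c_n=0$, and have $I-T_i$ demiclosed at $0$ [2]. This gives a replacement for Corollaries 2–5 of [1].

**Corollary 1.** *Let $C$ be separable, and let $T_1,\dots,T_N:C\to E$ satisfy $\|U_{n,i}x-U_{n,i}y\|\le(1+k_n)\|x-y\|$ with $0\le k_n\to0$. If $\mathcal F$ contains a point of norm at most $r$, then the sequence $\{x_n\}$ given by (3), (5) and (6) with $f=\|\cdot\|$ converges strongly to the minimum-norm point of $\mathcal F$.*

The auxiliary sequence $\{y_n\}$ in (3) need not converge. For nonexpansive mappings we can make every evaluation point converge, and no bound $r$ is needed.

**Algorithm L.** Let $S$ be given by (4), let $x_1,u_1,u_2,\ldots\in C$, and put $\tau_n=\tau(n^2,4^{-n})$. Stage $n$ has three steps.

1. Let $a_n$ be the first point $a$ among $x_n,Sx_n,S^2x_n,\dots$ with $\|a-Sa\|\le\tau_n$. It exists by Lemma 5.

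2. For each $j\le n$ with $\|u_j\|\le n$, try $t=2^{-n},2^{1-n},\dots,1$ in this order. A trial computes
$$z=a_n+t(u_j-a_n),\qquad z'=S^nz.$$
It is *accepted* if
$$\|z'\|\le\|a_n\|\quad\text{and}\quad\|z-a_n\|\le2\|z'-a_n\|.\tag{7}$$
At the first rejection, pass to the next $j$.

3. Let $x_{n+1}$ be a point of least norm among $a_n$ and the points $z'$ of the accepted trials.

**Theorem 2.** *Let $\{u_j\}$ be dense in $C$, and let $T_1,\dots,T_N:C\to E$ be nonexpansive with $\mathcal F\ne\emptyset$. Then the sequence of all points at which Algorithm L evaluates the $T_i$ converges strongly to the minimum-norm point of $\mathcal F$.*

The next theorem is our main result.

**Theorem 3.** *Let $E$ be uniformly convex and smooth, and let $Y$ be a closed subspace. The following are equivalent.*

(i) *There is a $Y$-anchored method whose evaluation points and outputs converge strongly to the minimum-norm fixed point, for every nonexpansive $T:E\to E$ with $F(T)\ne\emptyset$.*

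(ii) *There is a $Y$-anchored method whose outputs converge weakly to the minimum-norm fixed point, for every $T\in\mathcal A$.*

(iii) *For each $q\in E$ there is a countable set $D(q)\subset Y$ such that $v\perp D(q)\cup\{q\}$ implies $q\perp v$.*

Taking $Y=E$ removes every restriction on the evaluation points. A linear projection $Q$ is *bicontractive* if $\|Q\|\le1$ and $\|I-Q\|\le1$. In the next two corollaries, $1<p<\infty$ and $p\ne2$.

**Corollary 2.** *Let $E$ be uniformly convex and smooth. The conditions of Theorem 3 hold with $Y=E$ if and only if every separable subspace of $E$ is contained in the separable range of a bicontractive projection. For $E=L_p(\mu)$, this happens if and only if $L_p(A)$ is separable for every set $A$ of finite measure.*

A vector $v$ is *left symmetric* if $v\perp q$ implies $q\perp v$ for all $q$.

**Corollary 3.** *Let $E$ be uniformly convex and smooth, and let $Y$ be a separable closed subspace. The conditions of Theorem 3 hold if and only if every $v$ with $v\perp Y$ is left symmetric. In particular:*

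(a) *for $Y=\{0\}$ and $\dim E\ge3$, they hold if and only if $E$ is a Hilbert space;*

(b) *for $E=L_p[0,1]$, they hold if and only if $Y=E$;*

(c) *for $E=\ell_p$ or $\ell_p^d$, they hold if and only if $Y$ is $E$ or a hyperplane of the form $\{\xi_i=0\}$ or $\{\xi_i=\pm\xi_j\}$, $i\ne j$.*

Thus the single anchor $0$ suffices in $L_2[0,1]$, while in $L_p[0,1]$ the starting points and anchors must span a dense subspace.

Schemes such as (2) also form linear combinations in $E^*$. Call a method *radial* if, on each constant mapping $T\equiv q$, all its evaluation points lie in $\mathbb Rq$. Since $J(tq)=tJq$, a method is radial whenever its evaluation points are built from $0$ and earlier values of $T$ by means of $J$, $J^{-1}$ and linear combinations in $E$ and $E^*$. This includes (2) with $N=1$, $C=E$ and $x_1=0$.

**Theorem 4.** *Let $E$ be uniformly convex and smooth, with $\dim E\ge3$. The following are equivalent.*

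(i) *$E$ is a Hilbert space.*

(ii) *There are a function $\Theta:E\to\mathbb R$ and a radial method such that, for every $T\in\mathcal A$, the outputs converge weakly to a point that is the unique minimizer of $\Theta$ on $F(T)$.*

No regularity of $\Theta$ is assumed.

## IV. Applications

Theorem 1 computes both of the usual projections onto $\mathcal F$.

**Corollary 4.** *Let $C$ and the $T_i$ be as in Theorem 1, with $\mathcal F\ne\emptyset$, and let $u\in E$. With $f=\|\cdot-u\|$, the sequence $\{x_n\}$ of Theorem 1 converges strongly to the metric projection of $u$ onto $\mathcal F$. If $E$ is smooth and $f=\phi(\cdot,u)$, it converges strongly to $\Pi_{\mathcal F}u$. In each case $r$ is assumed to bound the norm of the stated limit.*

*Proof.* The first claim follows from Theorem 1 and Lemma 4, applied to $\mathcal F-u$. In the second case the minimizer $\hat x$ is unique, so $x_n\rightharpoonup\hat x$. Then $\phi(x_n,u)\to\phi(\hat x,u)$ gives $\|x_n\|\to\|\hat x\|$, and hence $x_n\to\hat x$. ∎

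It also applies to ideal efficiency in vector optimization, the application considered in [1]. No gradient mapping has to be nonexpansive.

**Corollary 5.** *Let $C$ and the $T_i$ be as in Theorem 1. Let $f_1,\dots,f_l:E\to\mathbb R$ be convex and bounded on bounded sets, with a common minimizer $\hat x$ over $\mathcal F$ such that $\|\hat x\|\le r$. With $f=\sum_jf_j$, the sequence of Theorem 1 satisfies $f_j(x_n)\to f_j(\hat x)$ for every $j$.*

*Proof.* Weak cluster points lie in $\mathcal F$, so $\liminf f_j(x_n)\ge f_j(\hat x)$ for each $j$. The sum of the $f_j(x_n)$ converges to $f(\hat x)$. ∎

## V. Numerical Example

Let $E=C=\ell_3^2$, $q=(16,1)$, $v=(1,-4)$, and

$$T(\xi_1,\xi_2)=q+\frac{\xi_1-16\xi_2}{65}\,v.$$

Since $\|(1,-16)\|_{3/2}\,\|v\|_3=65$, the mapping $T$ is nonexpansive. It is an affine retraction onto the line $4\xi_1+\xi_2=65$. The minimum-norm point of this line is $\hat x=(130/9,\,65/9)$, with $\|\hat x\|\approx15.0228$.

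The mapping $T$ equals $q$ on $\mathbb Rq$. Hence (2) with $N=1$, $x_1=0$ and $\beta_{n,0}=\beta_{n,1}=\frac12$ gives

$$x_n=(1-2^{1-n})q\to q\ne\hat x$$

for every choice of $\{\alpha_n\}$. This contradicts Corollaries 2–5 of [1].

For this $T$, Halpern's iteration with a fixed anchor $u$ converges to $Tu$. Table I shows the effect of moving the anchor along the first axis, which is sufficient here by Corollary 3(c).

TABLE I. LIMITS FOR FOUR ANCHORS

| Anchor | Limit | Norm of the limit |
|---|---|---|
| $(0,0)$ | $(16,1)$ | 16.0013 |
| $(-65,0)$ | $(15,5)$ | 15.1829 |
| $(-97.5,0)$ | $(14.5,7)$ | 15.0246 |
| $(-130,0)$ | $(14,9)$ | 15.1438 |

## VI. Conclusion

Minimum-norm fixed points of nonexpansive self-mappings can be obtained from values of the mapping in every separable uniformly convex space. For smooth uniformly convex spaces and mappings of the whole space, Theorem 3 identifies the only obstruction. It is a line of fixed points that none of the evaluations detects, but along which the norm can be decreased.

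## Appendix A. Proof of Theorem 1

*Step 1: $\mathcal F$ is closed and convex.* Closedness follows from continuity. Let $w$ lie on a segment with endpoints in $F(T_i)$. By (1) and Lemma 2, $U_{n,i}w\to w$. Therefore $U_{n+1,i}w=T_iPU_{n,i}w\to T_iw$, and so $T_iw=w$.

*Step 2: the basic estimate.* Put $d_n=\|y_n-\hat x\|$. The $2N+1$ points averaged in $W_ny_n$ lie within $s_n=d_n+e_n(d_n+1)$ of $\hat x$. For large $n$ we have $e_n\le\alpha_n/2$, so

$$d_{n+1}\le(1-\alpha_n/2)d_n+\alpha_n(2r+\tfrac12).$$

Thus $\{y_n\}$ is bounded, and so is $\{x_n\}$. Fix $R>\sup s_n$.

Call $n$ *admissible* if $\rho_n\le\theta_n$. Let $\chi_n=0$ for admissible $n$, and $\chi_n=1$ otherwise. Once $\theta_n\le1/R$, Lemma 1 gives

$$d_{n+1}-d_n\le\alpha_n\big(\|u_n-\hat x\|-d_n+\eta_n-\chi_nL_n\big),\tag{8}$$

where, by (5),

$$\eta_n=\frac{e_n(R+1)}{\alpha_n}\to0,\qquad L_n=\frac{(1-\alpha_n)\theta_n\delta(\theta_n^2)}{(2N+1)\alpha_n}\to\infty.$$

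*Step 3: $\sum\lambda_n=\infty$.* Put $K=2r+1$. For large $n$, (8) gives $d_{n+1}-d_n\le K\alpha_n$, and it gives $d_{n+1}-d_n\le-3K\alpha_n$ if $n$ is not admissible.

If the inadmissible indices carried more than half of $A_m$, then $d_n$ would fall by at least $KA_m\ge m^2$ during round $m$. This is impossible for large $m$. Since $\lambda_n\ge\gamma_n$ at admissible indices, the sum of the $\lambda_n$ over round $m$ is eventually at least $1/(2m)$.

*Step 4: weak cluster points lie in $\mathcal F$.* For admissible $n$, we have $\|PU_{n,i}y_n-y_n\|\le\theta_n$. By uniform continuity,

$$\|y_n-T_iy_n\|\le\theta_n+\|T_iPU_{n,i}y_n-T_iy_n\|\to0$$

along the admissible indices. By demiclosedness, all weak cluster points of this subsequence lie in $\mathcal F$.

Let $x^*\in E^*$ and let $b>\sup_{\mathcal F}x^*$ be real. By reflexivity, $\langle y_n,x^*\rangle\le b$ for all large admissible $n$. Hence, for all large $n$,

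$$\langle x_{n+1},x^*\rangle-b\le(1-\lambda_n)\big(\langle x_n,x^*\rangle-b\big).$$

Step 3 now yields $\limsup\langle x_n,x^*\rangle\le b$. By Step 1 and the separation theorem, every weak cluster point of $\{x_n\}$ lies in $\mathcal F$.

*Step 5: the objective converges.* Fix $\varepsilon>0$, and choose $j$ with $\|w_j-\hat x\|\le\varepsilon$. Let $m$ be large, and let $n$ lie in block $j$ of round $m$. If $d_n>3\varepsilon$ or $n$ is not admissible, then (8) gives $d_{n+1}-d_n\le-\varepsilon\alpha_n$. This cannot hold throughout the block once $m\varepsilon>R$. So the block contains an admissible $n_m$ with $d_{n_m}\le3\varepsilon$.

On a ball containing $\hat x$ and all $x_n,y_n$, the function $f$ has a Lipschitz constant $\Lambda$ and finite oscillation $B$. By convexity and the definition of $\lambda_n$,

$$f(x_{n_m+1})\le f(y_{n_m})\le f(\hat x)+3\Lambda\varepsilon,\qquad f(x_{n+1})\le f(x_n)+B\gamma_n\quad(n\ge1).$$

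The $\gamma_n$ sum to $1/m$ over round $m$. Therefore $f(x_n)\le f(\hat x)+3\Lambda\varepsilon+2B/m$ throughout round $m+1$, and so $\limsup f(x_n)\le f(\hat x)$.

Step 4 and weak lower semicontinuity give the assertions for general $f$. Lemma 4 gives strong convergence for $f=\|\cdot\|$. ∎

## Appendix B. Proof of Theorem 2

Let $\hat x$ be the minimum-norm point of $\mathcal F=F(S)$. For use in Appendix C, we replace the density of $\{u_j\}$ by a weaker hypothesis on the run of the algorithm.

**(H)** There is a closed subspace $Z$, containing all points computed, such that the point $y\in Z$ nearest to $\hat x$ satisfies $\|y\|\le\|\hat x\|$ and lies in the closure of $\{u_j\}$.

In Theorem 2, (H) holds with $Z=E$ and $y=\hat x$.

Applying $S$ never increases the distance to $\hat x$. Together with $\|x_{n+1}\|\le\|a_n\|$, this gives

$$\|a_{n+1}-\hat x\|\le\|x_{n+1}-\hat x\|\le\|a_n-\hat x\|+2\|\hat x\|.$$

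So $\|a_n-\hat x\|\le n^2$ for large $n$. For such $n$ and $w\in[a_n,\hat x]$, Lemma 2 applies with $w'=Sw$ and yields $\|Sw-w\|\le4^{-n}$. Hence

$$\|S^nw-w\|\le n4^{-n}\qquad(w\in[a_n,\hat x]).\tag{9}$$

*Step 1: $\limsup\|x_n\|\le\|\hat x\|$.* Fix $\eta>0$. Lemma 4, applied to $Z-\hat x$, provides $\varepsilon\in(0,\eta)$ such that

$$\zeta\in Z,\quad\|\zeta-\hat x\|\le\|y-\hat x\|+2\varepsilon\quad\Longrightarrow\quad\|\zeta-y\|\le\eta.\tag{10}$$

Choose $u=u_j$ with $\|u-y\|\le\varepsilon$. Let $n\ge\max\{j,\|u\|\}$ be so large that (9) holds and $n2^{-n}\le\varepsilon$. We claim that $\|x_{n+1}\|\le\|\hat x\|+3\eta$. Since $\|x_{n+1}\|\le\|a_n\|$, we may assume that $\|a_n\|>\|\hat x\|+3\eta$.

Consider any trial performed for $u$ at stage $n$, with parameter $t\ge2^{-n}$. Put $w=a_n+t(\hat x-a_n)$, and write $z'=a_n+t(\zeta-a_n)$. Then $\zeta\in Z$, and (9) gives

$$t\|\zeta-\hat x\|=\|S^nz-w\|\le\|z-w\|+n4^{-n}\le t\big(\|u-\hat x\|+\varepsilon\big).$$

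By (10), $\|\zeta-y\|\le\eta$. Thus $\|\zeta\|\le\|\hat x\|+\eta<\|a_n\|$, and convexity of the norm gives $\|z'\|\le\|a_n\|$. Also $\|\zeta-a_n\|\ge2\eta\ge\|u-\zeta\|$, so $\|u-a_n\|\le2\|\zeta-a_n\|$. Multiplying by $t$ gives the second inequality in (7).

Every trial for $u$ is therefore accepted, and the search reaches $t=1$. There $z'=\zeta$ has norm at most $\|\hat x\|+\eta$. This proves the claim.

*Step 2: accepted points converge.* By Step 1, $\{x_n\}$ and $\{a_n\}$ are bounded. Let $B_n$ consist of $a_n$ and the points $z'$ accepted at stage $n$. By (7), an accepted trial has $\|z-a_n\|\le4\|a_n\|$, so these points $z$ form a bounded set. Lemma 5 and $\tau_n\to0$ give

$$\max_{b\in B_n}\|b-Sb\|\to0.$$

Since $x_{n+1}\in B_n$, Step 1 and Lemmas 3 and 4 show that $x_n\to\hat x$. Hence $a_n\to\hat x$.

Any choice of $b_n\in B_n$ satisfies $\|b_n\|\le\|a_n\|$, so the same lemmas give $b_n\to\hat x$. Consequently,

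$$\Delta_n:=\max_{b\in B_n}\|b-a_n\|\to0.$$

*Step 3: all evaluation points converge.* The first trial in a given direction has $\|z-a_n\|\le2^{-n}(n+\|a_n\|)$. Every other trial doubles the step of an accepted one, so $\|z-a_n\|\le4\Delta_n$ by (7). Thus the trial points of stage $n$, including the rejected ones, tend to $\hat x$ uniformly.

Each of the finitely many evaluation points of stage $n$ has the form $S^kx_n$ or $S^kz$. It is therefore no farther from $\hat x$ than $x_n$ or $z$, respectively. ∎

## Appendix C. Proof of Theorem 3

(i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). Run the method on $T\equiv q$. Its evaluation points have the form $z_n=d_n+t_nq$ with $d_n\in Y$, and its outputs converge weakly to $q$. Put $D(q)=\{d_n:n\ge1\}$.

Let $v\perp D(q)\cup\{q\}$. We may assume $\|v\|=1$. By Lemma 7, $T_{q,v}z_n=q$ for all $n$. By induction, the method produces the same evaluation points and outputs on $T_{q,v}$ as on the constant mapping. Hence $q$ is the minimum-norm point of $q+\mathbb Rv$, which means that $q\perp v$.

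(iii) ⇒ (i). For each $q$, fix an enumeration $d_1(q),d_2(q),\dots$ of $D(q)\cup\{0\}$, allowing repetitions. We run Algorithm L with $C=E$, $S=\frac12(I+T)$ and $x_1=0$, and choose $u_n$ at the start of stage $n$ as follows.

Consider the finite formal expressions built from symbols $X_1,X_2,\dots$ by rational linear combinations and the operations $d_k(\cdot)$. The symbol $X_m$ stands for the $m$th value of $T$ obtained during the run. There are countably many expressions. Fix in advance a list in which each of them occurs infinitely often. Let $u_n$ be the value of the $n$th expression if all its symbols are already known, and let $u_n=0$ otherwise.

Each $u_n$ lies in the sum of $Y$ and the span of the known values of $T$. Algorithm L forms only linear combinations of the $u_j$ and the values of $T$. So we obtain a $Y$-anchored method. We take its outputs to be its evaluation points.

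Let $T$ be nonexpansive with minimum-norm fixed point $\hat x$. Every stage is finite, and every expression is eventually evaluated. Thus $G=\{u_n:n\ge1\}$ is a rational vector space that contains all values of $T$ obtained, and $D(q)\subset G$ for each $q\in G$. Its closure $Z$ is a closed subspace containing all points computed.

Let $y\in Z$ be nearest to $\hat x$, and put $v=\hat x-y$. Then $v\perp Z$. By (iii), $\langle v,Jq\rangle=0$ for every $q\in G$. By continuity, $\langle v,Jy\rangle=0$. Hence

$$\|y\|^2=\langle\hat x,Jy\rangle\le\|\hat x\|\,\|y\|.$$

So (H) holds, and Appendix B gives (i). ∎

## Appendix D. Proofs of Corollaries 2 and 3

*Corollary 2.* Assume (iii) of Theorem 3 with $Y=E$, and let $X$ be a separable subspace. Enlarge a countable dense subset of $X$ to a countable rational vector space $G$ with $D(q)\subset G$ for all $q\in G$. Put

$$Z=\overline G,\qquad V=\{v:\langle v,Jq\rangle=0\text{ for all }q\in Z\}.$$

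Then $V$ is a closed subspace and $V\cap Z=\{0\}$. Let $Qx$ be the point of $Z$ nearest to $x$. As in Appendix C, $x-Qx\in V$ and $\|Qx\|\le\|x\|$. So $E=Z\oplus V$, and $Q$ is the linear projection onto $Z$ along $V$. Finally, $\|x-Qx\|=\operatorname{dist}(x,Z)\le\|x\|$. Thus $Q$ is bicontractive.

Conversely, let $q$ lie in the separable range $Z$ of a bicontractive projection $Q$. Take $D(q)$ dense in $Z$. If $v\perp D(q)$, then $0$ is the unique point of $Z$ nearest to $v$. Since $\|v-Qv\|\le\|v\|$, we get $Qv=0$. Therefore $\|q+tv\|\ge\|Q(q+tv)\|=\|q\|$ for all $t$, that is, $q\perp v$.

Now let $E=L_p(\mu)$, where $Jv$ is a positive multiple of $|v|^{p-1}\operatorname{sgn}v$. Suppose that $L_p(A)$ is separable whenever $\mu(A)<\infty$. A separable subspace is supported on a σ-finite set. Multiplication by the indicator of that set is a bicontractive projection with separable range.

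Suppose instead that $L_p(A)$ is nonseparable for some $A$ of finite measure. By Maharam's theorem [19], some $B\subset A$ of positive measure has normalized measure algebra isomorphic to that of $[0,1]^\kappa$, with $\kappa$ uncountable. Identify $B$ with this product and let $q=1_B$.

The restrictions to $B$ of the elements of any countable set $D$ depend on only countably many coordinates. Choose another coordinate $\omega$. Let $v$ vanish off $B$, and on $B$ let

$$v=2^{1/(p-1)}\ \text{ where }\omega<\tfrac13,\qquad v=-1\ \text{ elsewhere}.$$

Then $Jv$ has mean zero on $B$ and depends only on $\omega$. Hence $v\perp D\cup\{q\}$. But $\langle v,Jq\rangle$ is a positive multiple of $2^{1/(p-1)}-2\ne0$. So (iii) fails. ∎

*Corollary 3.* Condition (iii) of Theorem 3 implies that every $v\perp Y$ is left symmetric. For the converse, take $D(q)$ dense in $Y$. Part (a) now follows from Lemma 6(1).

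For (b) and (c) we need the left symmetric vectors of $L_p$. They are known (see [20] for $\ell_p^d$), and we include the short computation. Suppose that a measurable set $H$ splits $\int|v|^p$ into unequal positive parts $a=\int_H|v|^p$ and $b=\int_{H^c}|v|^p$. Put $q=bv$ on $H$ and $q=-av$ on $H^c$. Then $\langle q,Jv\rangle=0$, whereas $\langle v,Jq\rangle$ is a positive multiple of $b^{p-2}-a^{p-2}\ne0$. So $v$ is not left symmetric.

In $L_p[0,1]$, every $v\ne0$ admits such a set $H$. Every proper closed subspace $Y$ has a nonzero $v\perp Y$. This proves (b).

In $\ell_p$ and $\ell_p^d$, the only vectors without such a set are the multiples of $\mathbf e_i$ and of $\mathbf e_i\pm\mathbf e_j$, where the $\mathbf e_i$ are the unit vectors. These are left symmetric, by the formula for $J$. The annihilator of $Y$ is $\{Jv:v\perp Y\}$. A subspace contained in a countable union of lines has dimension at most one. This proves (c). ∎

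## Appendix E. Proof of Theorem 4

In a Hilbert space, take $\Theta=\|\cdot\|$ and Halpern's iteration with starting point and anchor $0$ and $\alpha_n=1/(n+1)$ [5]. This gives (i) ⇒ (ii).

Suppose that $E$ is not a Hilbert space. We construct distinct points $q_1,q_2,q_3$ with

$$q_{i+1}-q_i\perp q_i\qquad(i\text{ modulo }3).\tag{11}$$

By Lemma 6(2), there is $q\ne0$ such that the zero set of $h(v)=\langle q,Jv\rangle$ is not closed under addition. The function $h$ is continuous, and $h(tv)=th(v)$ for real $t$. After a change of sign, there are $v_1,v_2$ with $h(v_1)=h(v_2)=0$ and $h(v_1+v_2)<0$.

Strict monotonicity of $J$ gives $h(v_i+tq)>0$ for $t>0$. Replace $v_i$ by $v_i+tq$ with $t>0$ small, and put $v_3=-v_1-v_2$. Then

$$v_1+v_2+v_3=0,\qquad h(v_i)>0\quad(i=1,2,3).$$

By the homogeneity of $h$, the vectors $v_1,v_2$ are linearly independent. Normalize the determinant on their span so that $\det(v_i,v_{i+1})=1$ for all $i$.

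For $s=(s_1,s_2,s_3)\in[0,1]^3$, put

$$w_i=(1-s_i)v_i-s_iv_{i-1},\qquad\mu_i=\det(w_{i+1},w_{i+2})=1-s_{i+2}(1-s_{i+1}).$$

Then $w_i\ne0$ and $\sum_i\mu_iw_i=0$. For $\varepsilon>0$, the formulas

$$q_1=q,\qquad q_{i+1}=q_i+\varepsilon\mu_iw_i$$

therefore define a closed triangle that depends continuously on $s$.

The continuous functions $g_i(s)=\langle q_i,Jw_i\rangle$ tend to $h(w_i)$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, it follows that $g_i>0$ on the face $s_i=0$ and $g_i<0$ on the face $s_i=1$. By the Poincaré–Miranda theorem [21], continuous functions with these signs on opposite faces have a common zero. That zero lies in the open cube, where every $\mu_i$ is positive. This gives distinct points satisfying (11).

Now suppose that (ii) holds. Let $v$ be the unit vector in the direction of $q_{i+1}-q_i$. By (11) and Lemma 7, $T_{q_i,v}$ agrees with the constant $q_i$ on $\mathbb Rq_i$. The radial method therefore has the same outputs on these two mappings, and the outputs converge weakly to $q_i$. Since $q_{i+1}\in F(T_{q_i,v})$, we get $\Theta(q_i)<\Theta(q_{i+1})$. Hence

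$$\Theta(q_1)<\Theta(q_2)<\Theta(q_3)<\Theta(q_1),$$

a contradiction. ∎
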